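# Risk lower bounds for the quantized minimum error entropy broad learning system with Gaussian features

Claude

*Autonomous unpublished manuscript*

**Abstract** The broad learning system based on the quantized minimum error entropy criterion (BLS-QMEE) shortens training by replacing $N$ error samples with $L$ quantization codes. However, its update also uses the features of the samples that serve as codes, which has a statistical cost. This paper bounds that cost in a linear model with $D$ standard Gaussian features, independent noise, a fixed kernel bandwidth, weak regularization, a small quantization threshold $\epsilon$, and $N\ge CD\epsilon^{-1}\log(1/\epsilon)$. Suppose that the noise is a finite Gaussian mixture and $D\epsilon\log N$ is small. Then, with high probability, each of the first $cD$ iterates has excess risk between $cD\epsilon\gtrsim D/L$ and $CD\epsilon\log N$, whereas the starting point has excess risk $O(D/N)$. The algorithm is analyzed with the data reused and the codebook rebuilt at every iteration. The lower bound extends to every Lipschitz noise density and all larger $N$, as long as the iterates remain in a fixed ball around the true weights. In the opposite regime $L\le cD/\log N$, every update from that ball has squared length at least $c/(D\epsilon)$ with high probability, whichever samples are chosen as codes at threshold $\epsilon$.

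**Keywords** broad learning system, quantized minimum error entropy, excess risk, lower bound, Gaussian conditioning

## 1 Introduction

The broad learning system (BLS) [1] generates its hidden nodes at random and trains only the output weights, by ridge regression. Since the squared loss is sensitive to outliers, it has been replaced by robust criteria such as maximum correntropy [2] and minimum error entropy (MEE) [3]. The MEE criterion sums over all pairs of the $N$ errors. The quantized MEE (QMEE) criterion [4] represents one member of each pair by one of $L$ codes, so that only $NL$ terms remain.

Zhang, Liu and Chen [5] combined these ideas in BLS-QMEE. They added an auxiliary code at zero to the quantizer. They also treated every other code as the error of a particular sample and differentiated it with respect to the weights. Consequently, the features of the code samples enter their update with large coefficients. This does not happen in [4], where the codes are held constant during differentiation.

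Several theoretical results surround this algorithm. Consistency and rates for unquantized MEE are established in [6, 7]. Quantization with threshold $\epsilon$ changes the value of the objective by $O(\epsilon)$ [4]. An approximate steady-state analysis of a QMEE adaptive filter is given in [8], and a quantized criterion with fiducial points is applied to BLS in [9]. For BLS-QMEE itself, Ref. [5] gives a contraction condition of the kind in [10], by differentiating the update with the choice of code samples held fixed. None of these results bounds the risk of the BLS-QMEE iterates. They leave open whether the analysis of [5] can be completed by a statistical guarantee of the usual order $D/N$, where $D$ is the number of nodes. This paper shows that it cannot in general.

The difficulty is that the codebook is a discontinuous function of an iterate computed from the same data. The analysis of reweighted least squares in [11] avoids such dependence by drawing fresh data at each step. Bolthausen's conditioning method [12] handles reused Gaussian data, and Celentano et al. [13] extended it to iterations that solve optimization subproblems, under smoothness assumptions. The present paper also uses conditioning, together with the Jacobian factor familiar from the Kac–Rice formula [14].

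All results assume standard Gaussian features, independent noise with a Lipschitz density, a fixed bandwidth, weak regularization, small $\epsilon$, and $N\ge CD\epsilon^{-1}\log(1/\epsilon)$. Each holds with probability at least $1-Ce^{-cD}$. The main contributions are as follows.

(1) If $D\epsilon\log(1/\epsilon)$ is small, each of the first $cD$ iterates has excess risk at least $cD\epsilon\gtrsim D/L$, provided that the earlier iterates lie in a fixed ball around the true weights. The bound does not decrease with $N$ (Theorem 1).

(2) If the logarithm of the noise density has a bounded second derivative and $D\epsilon\log N$ is small, iterates started near the true weights stay there (Theorem 2). For Gaussian mixture noise, this removes the proviso in (1) and shows that the bound is sharp up to a factor $\log N$ (Corollary 1).

(3) If $L\le cD/\log N$, every update from the ball has squared length at least $c/(D\epsilon)$. This holds for every quantizer with threshold $\epsilon$ whose codes are sample errors or zero, even one that inspects the features (Theorem 3).

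Section 2 reviews BLS-QMEE. Section 3 proves the main lower bound. Section 4 gives the upper bound and treats small codebooks. Section 5 concludes the paper.

## 2 Brief review of BLS-QMEE

Let $A\in\mathbb R^{N\times D}$, with rows $a_i$, contain the outputs of all feature and enhancement nodes. Let $y\in\mathbb R^N$ be the target vector. The error vector of the weights $w$ is $e=y-Aw$.

The online quantizer of [5] starts with the single code $0$ and reads $e_1,\dots,e_N$ in order. An error within $\epsilon$ of an existing code is assigned to the nearest code, with ties broken by a fixed rule. Any other error becomes a new code and is assigned to itself. Thus, distinct codes are more than $\epsilon$ apart.

Let $S$ be the set of samples that become codes, and give the auxiliary code the index $0$. Since that code equals zero for all $w$, the convention $v_0=0$ is used for every $v\in\mathbb R^N$. Let $p_j$ be the fraction of errors assigned to code $j$, and put $p_i=0$ if $i$ is not a code. The number of positive $p_j$ is $L$. More generally, a codebook is called *admissible* if its codes are sample errors or zero and every error is assigned to a code within distance $\epsilon$.

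Let $K(x)=\exp(-x^2/(2\sigma^2))$. Define the positive semidefinite matrix $M=M(e)$ by

$$
v^{\mathrm T}Mv=\sum_{i=1}^N\sum_{j\in S\cup\{0\}}\omega_{ij}(v_i-v_j)^2,\qquad \omega_{ij}=\frac{p_jK(e_i-e_j)}{N}.\tag{1}
$$

After a common factor is cancelled, the update in Eqs. (14)–(17) of [5] is

$$
w'=(A^{\mathrm T}MA+\mu I)^{-1}A^{\mathrm T}My,\qquad \mu=2\sqrt{2\pi}\,\lambda\sigma^3,\tag{2}
$$

where $\lambda>0$ is the regularization coefficient. With $e'=y-Aw'$, this update minimizes $e'^{\mathrm T}Me'+\mu\|w'\|^2$.

BLS-QMEE starts from the ridge solution $w_0=(A^{\mathrm T}A+\lambda I)^{-1}A^{\mathrm T}y$ and applies (2) at least once. Write $e^{(t)}=y-Aw_t$. Put $M_t=M(e^{(t-1)})$ and $\mu_t=\mu$ for $t\ge1$, and put $M_0=I/N$ and $\mu_0=\lambda/N$. Every step then satisfies

$$
A^{\mathrm T}u^{(t)}=\mu_tw_t,\qquad u^{(t)}=M_te^{(t)}.\tag{3}
$$

## 3 Risk lower bound for BLS-QMEE

For $t\ge1$, the vector $u^{(t)}$ has on the order of $1/\epsilon$ entries of size $\epsilon$, located at the codes. Its squared norm is therefore of order $\epsilon$, rather than $1/N$ as in ridge regression. This section first makes that observation uniform in the weights. It then determines the law of $A$ given the past iterations. Finally, it shows that rebuilding the codebook produces a new direction of $u^{(t)}$, and hence a new component of the estimation error, at every step.

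### 3.1 Statistical model and basic estimates

The samples are independent and satisfy

$$
y_i=a_iw^*+\xi_i,\qquad a_i\sim\mathcal N(0,I_D).
$$

The noise $\xi_i$ is independent of $a_i$ and has a Lipschitz, hence bounded, density $f$. No moment condition is imposed. The excess risk of $w$ is $\mathrm E(aw-aw^*)^2=\|w-w^*\|^2$.

Fix $\sigma>0$ and $r\ge1$, and let $\mathcal B=\{w:\|w-w^*\|\le r\}$. Norms are Euclidean or operator norms unless marked otherwise, and $P_V$ is the orthogonal projection onto $V$. The positive constants $c$ and $C$ depend only on $f,\sigma,r$ and may change between occurrences. In hypotheses, $c$ is sufficiently small and $C$ is sufficiently large. Throughout the paper,

$$
\epsilon\le c,\qquad N\ge CD\epsilon^{-1}\log(1/\epsilon),\qquad \mu(1+\|w^*\|^2)\le\epsilon.\tag{4}
$$

The following standard facts are used.

- **(F1)** [15] The singular values of a standard Gaussian $m\times k$ matrix, $m\ge k$, are within $\sqrt k+s$ of $\sqrt m$ with probability at least $1-2e^{-s^2/2}$. If $g$ is standard Gaussian in a subspace and $B\succeq0$, then $\|B^{1/2}g\|\le\sqrt{\operatorname{tr}B}+s$ with probability at least $1-e^{-s^2/(2\|B\|)}$. A ball or sphere of radius $r$ in $\mathbb R^k$ has an $\eta$-net with at most $(1+2r/\eta)^k$ points.
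- **(F2)** [16] Consider a class of sets of VC dimension $d$, and let $0<\nu<1/2$. If $N\ge C\nu^{-1}(d\log(1/\nu)+s)$, then with probability at least $1-e^{-s}$ the empirical measure satisfies $P/2-\nu\le P_N\le2P+\nu$ on the whole class.
- **(F3)** [17] A polynomial $q$ of degree $k$ in Gaussian variables satisfies $\|q\|_{L^4}\le3^{k/2}\|q\|_{L^2}$. By Hölder's inequality, $\|q\|_{L^2}\le3^k\|q\|_{L^1}$.

For weights $w,w'$ with error vectors $e,e'$, let $X,X'$ be their errors on a fresh sample, and let $f_w$ be the density of $X$. Define

$$
\Psi_N(x,x')=\frac1N\sum_{k=1}^NK(x-e_k)(x'-e'_k),\qquad \Psi(x,x')=\mathrm E[K(x-X)(x'-X')].
$$

Given a codebook for $e$, define $\hat u_i=p_i\Psi_N(e_i,e_i')$ for $1\le i\le N$. The vector $\hat u$ vanishes outside $S$.

**Lemma 1.** Let $w\in\mathcal B$ have an admissible codebook with $\max_jp_j\le C_0\epsilon$, and put $C_1=2C_0+2$. Then

$$
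\operatorname{tr}M\le2,\qquad\|M\|\le C_1\epsilon,\qquad|M_{ik}|\le C_1\epsilon/N\quad(i\ne k).
$$

If $w'$ is the update (2) and $u=Me'$, then $\|u\|\le C\sqrt\epsilon$, $\|u-\hat u\|\le C/\sqrt N$, and $\mu\|w'\|\le C$.

*Proof.* The matrix bounds follow from (1), using $\sum_j\omega_{ij}\le1/N\le\epsilon$ and $\sum_i\omega_{ij}\le p_j$. The minimizing property of $w'$ and the inequality $x^2K(x)\le\sigma^2$ give

$$
e'^{\mathrm T}Me'+\mu\|w'\|^2\le e^{\mathrm T}Me+\mu\|w\|^2\le C.
$$

This bounds $\mu\|w'\|$ and $\|u\|^2\le\|M\|\,e'^{\mathrm T}Me'$. Differentiating (1) gives $u_i-\hat u_i=\sum_j\omega_{ij}(e_i'-e_j')$. By the Cauchy–Schwarz inequality, $\|u-\hat u\|^2\le e'^{\mathrm T}Me'/N$. ∎

Put $\phi(x)=xK(x)$. Both $K$ and $\phi$ are bounded and Lipschitz, and

$$
K(x-X)(x'-X')=\phi(x-X)+K(x-X)\bigl(x'-x+a(w'-w)\bigr).\tag{5}
$$

Hence $\Psi$ is Lipschitz in $(w,w',x,x')$ for $w,w'\in\mathcal B$ and bounded $x,x'$, with a constant independent of $D$. Likewise, $f_w(x)=\mathrm Ef(x+a(w-w^*))$ is Lipschitz in $(w,x)$ and is at most $\|f\|_\infty$.

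**Lemma 2.** There are constants $R\ge2$ and $\alpha>0$ such that, for all $w,w'\in\mathcal B$, the following event has probability at least $0.9$:

$$
|X|,|X'|\le R-1,\qquad f_w(X)\ge2\alpha,\qquad|\Psi(X,X')|\ge2\alpha.\tag{6}
$$

*Proof.* The law of $(X,X')$ depends only on the Gram matrix of $w-w^*$ and $w'-w^*$. These two vectors may therefore be taken in a fixed compact disc in $\mathbb R^2$. Choose $R$ so that the first condition fails with probability at most $0.05$. Next, $\Pr\{|X|\le R,\ f_w(X)<2\alpha\}\le4R\alpha$.

The function $\kappa(x)=\mathrm EK(x-X)$ is positive, real analytic and nonconstant. If $w\ne w'$, then $(X,X')$ has a density, and $\Psi(x,\cdot)$ is affine with slope $\kappa(x)>0$. If $w=w'$, then $\Psi(x,x)=-\sigma^2\kappa'(x)$ has countably many zeros. In both cases, $\Psi(X,X')\ne0$ almost surely.

It follows that $\Pr\{|\Psi(X,X')|<2\alpha\}\to0$ uniformly in $w,w'$ as $\alpha\to0$. Otherwise, a convergent subsequence of parameters and Fatou's lemma would give an atom at zero for the limiting parameters. A sufficiently small $\alpha$ proves the lemma. ∎

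From now on, set

$$
C_0=4\|f\|_\infty+\alpha,\qquad\zeta=\frac{\alpha^2}{40},\qquad\theta=\min\Bigl\{1,\frac1{40\|f\|_\infty}\Bigr\},\qquad n=\lfloor\theta/\epsilon\rfloor.
$$

**Lemma 3.** The following statements hold with probability at least $1-Ce^{-cD}$.

(i) $\|A\|\le3\sqrt N$. For every $w$ and every interval $\mathcal I$, the fraction of errors in $\mathcal I$ lies between $\Pr\{X\in\mathcal I\}/2-\alpha\epsilon/8$ and $2\Pr\{X\in\mathcal I\}+\alpha\epsilon/8$. In particular, every admissible codebook has $\max_jp_j\le C_0\epsilon$ and $L\ge1/(C_0\epsilon)$.

(ii) $|\Psi_N(x,x')-\Psi(x,x')|\le\alpha/2$ for all $w,w'\in\mathcal B$ and $|x|,|x'|\le R$.

(iii) If $D\epsilon\log(1/\epsilon)\le c$, then $\|a_i\|\le3\sqrt n$ for $i\le n$. Moreover, for all $w,w'\in\mathcal B$, at least $n/2$ indices $i\le n$ are codes of the online quantizer and satisfy

$$
|e_i|\le R,\qquad Np_i\ge2,\qquad|\hat u_i|\ge5\zeta\epsilon.
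$$

*Proof.* Part (i) follows from (F1) and (F2), because slabs in $\mathbb R^{D+1}$ have VC dimension $O(D)$.

For (ii), the summands (5) are uniformly sub-Gaussian. At a fixed parameter, a deviation of $\alpha/4$ has probability at most $2e^{-cN}$. When $\|A\|\le3\sqrt N$, the Cauchy–Schwarz inequality shows that $\Psi_N$ is $C$-Lipschitz in all its parameters. A union bound over a net with $e^{CD}$ points suffices.

For (iii), the bound on $\|a_i\|$ follows from (F1). Fix an $\epsilon^2$-net $\mathcal N$ of $\mathcal B$ and a pair of its points. By Hoeffding's inequality, at least $0.8n$ of the first $n$ samples satisfy (6), except with probability $e^{-cn}$. Given the earlier samples, the probability that $e_i$ lies within $2\epsilon$ of zero or of an earlier error is at most $4\epsilon n\|f\|_\infty\le0.1$. By Azuma's inequality, this happens at most $0.2n$ times, except with probability $e^{-cn}$. Since $|\mathcal N|^2\le(3r/\epsilon^2)^{2D}$, a union bound covers all pairs.

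Moving from a net point to a point within distance $\epsilon^2$ changes each of the first $n$ errors by at most $3\sqrt n\epsilon^2\le\epsilon/4$. Thus, for arbitrary $w,w'\in\mathcal B$, at least $n/2$ indices $i\le n$ have the following properties:

- $|e_i|,|e_i'|\le R$ and $|\Psi(e_i,e_i')|\ge\alpha$;
- $f_w\ge\alpha$ on $[e_i-\epsilon/2,e_i+\epsilon/2]$;
- $e_i$ is more than $\epsilon$ from zero and from all earlier errors.

Such an index becomes a code. Every other error within $\epsilon/2$ of it arrives later and is assigned to it. By (i), $p_i\ge\alpha\epsilon/4\ge2/N$. By (ii), $|\hat u_i|\ge\alpha^2\epsilon/8=5\zeta\epsilon$. ∎

### 3.2 Conditional distribution of the feature matrix

The initial point $w_0$ is allowed to be either the ridge solution or a deterministic vector. In the first case, put $V_*=\operatorname{span}(w^*)$ and let the index $s$ range over $0,\dots,t$. In the second case, put $V_*=\operatorname{span}(w^*,w_0)$ and let $s$ range over $1,\dots,t$. Define

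$$
V_t=\operatorname{span}(w^*,w_0,\dots,w_t),\qquad U_t=\operatorname{span}_s\,u^{(s)}.
$$

The *history* $H_t$ consists of $\xi$, $y$, $w_0,\dots,w_t$ and $e^{(0)},\dots,e^{(t)}$. It determines $V_t$, $U_t$, $AP_{V_t}$ and $M_{t+1}$. It is *regular* if the $w_s$ are linearly independent modulo $V_*$ and the $u^{(s)}$ are linearly independent.

For $D\ge2$, the history $H_0$ is almost surely regular. Indeed, the ridge solution has a density given $A$, and its error vector $\lambda(AA^{\mathrm T}+\lambda I)^{-1}y$ is nonzero.

**Lemma 4.** Condition on a regular history $H_t$, and write $V=V_t$, $U=U_t$ and $G=AP_{V^\perp}$. Relative to the standard Gaussian law on $\{G:GP_V=0,\ P_UG=0\}$, the law of $G$ has density proportional to

$$
J=\prod_s\det(A^{\mathrm T}M_sA+\mu_sI).
$$

Let $g=Gh$ for a unit vector $h\in V^\perp$, or $g=G^{\mathrm T}v$ for a unit vector $v\in U^\perp$. Let $g^\circ$ be standard Gaussian in $U^\perp$ or $V^\perp$, respectively. If the unit vector and the Borel set $E$ are determined by $H_t$, then

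$$
\Pr\{g\in E\mid H_t\}\le9^{t+1}\Pr\{g^\circ\in E\}^{1/2}.\tag{7}
$$

*Proof.* Fix $\xi$. The code sets and counts in the first $t$ updates take finitely many values. Freeze one such value, so that each $M_s$ is a smooth function of $e^{(s-1)}$. The event that the quantizer actually produces this value is determined by the history of the frozen recursion, and the two recursions agree on that event. It therefore suffices to treat the frozen recursion.

Perturb (3) by independent standard Gaussian vectors $z_s$:

$$
\mu_sw_s-A^{\mathrm T}u^{(s)}=z_s.
$$

For fixed $A$, these equations can be solved successively and uniquely. The map $(w_s)\mapsto z=(z_s)$ is thus a block triangular diffeomorphism with Jacobian $J$. The joint density of $A$ and $(w_s)$ is the product of the Gaussian densities of $A$ and $z$, multiplied by $J$.

Condition on $(w_s)$ and $AP_V$. This fixes every $M_s$ and $u^{(s)}$ and makes $z$ an affine function of $G$. Conditioning further on $z$ fixes $P_UG$. The remaining component $P_{U^\perp}G$ has a Gaussian density multiplied by $J$. Denote the resulting law of $A$ by $\Pi_{z,H}$. Since $J$ is a positive polynomial in $G$ with continuous coefficients, $\Pi_{z,H}$ is weakly continuous on the open set of regular histories.

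Let $H^z$ be the perturbed history. Let $\Phi$ be bounded and continuous, and let $\varphi$ be continuous with compact support in the regular set. For almost every $z$,

$$
\mathrm E_A[\varphi(H^z)\Phi(A)]=\mathrm E_A\Bigl[\varphi(H^z)\int\Phi\,\mathrm d\Pi_{z,H^z}\Bigr].
$$

Both sides are continuous in $z$ by dominated convergence. The identity therefore holds at $z=0$, which proves the first assertion.

Under the Gaussian law, $g$ is distributed as $g^\circ$ and is independent of the other components of $G$. Varying $g$ changes the stacked matrix $[M_s^{1/2}A;\sqrt{\mu_s}I]$ by a rank-one matrix that is linear in $g$, so its maximal minors are affine in $g$. By the Cauchy–Binet formula, $J$ has degree at most $2(t+1)$ in $g$. After the other components are integrated out, the density of $g$ relative to $g^\circ$ is a nonnegative polynomial with mean one and degree at most $2(t+1)$. Now (F3) and the Cauchy–Schwarz inequality give (7). ∎

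### 3.3 Lower bound analysis of BLS-QMEE

**Theorem 1.** In the model of Subsection 3.1, assume (4) and $D\epsilon\log(1/\epsilon)\le c$. Let $w_0$ be the ridge solution or a deterministic vector. With probability at least $1-Ce^{-cD}$,

$$
\operatorname{dist}^2\bigl(w_t,\operatorname{span}(w^*,w_0,\dots,w_{t-1})\bigr)\ge cD\epsilon\tag{8}
$$

for every $1\le t\le cD$ such that $w_0,\dots,w_t\in\mathcal B$. On the same event, if $1\le t\le cD$ and $w_0,\dots,w_{t-1}\in\mathcal B$, then

$$
\|w_t-w^*\|^2\ge cD\epsilon\ge\frac{cD}{C_0L},\tag{9}
$$

where $L$ is the number of codes used to compute $w_t$.

*Proof.* There is nothing to prove unless $cD\ge1$, so $D$ may be assumed large. Set

$$
\Lambda=\frac{32(2R+4)}\theta,\qquad\beta=\frac1{800\Lambda},\qquad\gamma=\frac{\zeta\sqrt{\beta\theta}}8.
$$

The constants in the hypotheses are chosen after these. Since $n\ge\theta/(2\epsilon)$, the interval $[-R-2,R+2]$ can be divided into at most $n/8$ intervals of length at most $\Lambda\epsilon$. Also, $16\gamma^2/(\zeta^2\epsilon)<\beta n$.

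**Step 1: three conditional estimates.** Fix $t\le cD$. Condition on a regular history $H_t$ for which $w_t\in\mathcal B$ and the codebook of $e^{(t)}$ has $\max_jp_j\le C_0\epsilon$. Write $M=M_{t+1}$, and use the notation of Lemma 4.

Call $\tilde e\in\mathbb R^N$ *colliding* if the following implication holds for all $z=v+bM\tilde e$ with $v\in U$ and $|b|\le\epsilon^{-1/4}$:

> If at least $n/4$ indices $i\le n$ satisfy $|\tilde e_i|\le R+1$ and $|z_i|\ge3\zeta\epsilon$, then there are at least $\beta n$ disjoint pairs $\{i,k\}\subset\{1,\dots,n\}$ with $|\tilde e_i-\tilde e_k|\le\epsilon/2$ and $|z_i|,|z_k|\ge\zeta\epsilon$.

The purpose of this definition is that two nearby errors cannot both be codes. The following statements will be shown to hold with conditional probability at least $1-Ce^{-cD}$.

(a) $\|M^{1/2}G\|\le5$.

(b) $\|G^{\mathrm T}v\|\ge\frac12\sqrt D\,\|v\|$ for all $v\in W=P_{U^\perp}M\operatorname{span}(y,AV)$.

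(c) The vector $y-A\tilde w$ is colliding for every $\tilde w\in\mathcal N$ with $\operatorname{dist}(\tilde w,V)\ge\Lambda\epsilon$.

For (a), take a $1/2$-net of the unit sphere of $V^\perp$. By (F1), Lemma 1 and (7), all its points satisfy $\|M^{1/2}Gh\|\le\sqrt2+1$, except with probability $5^D9^{t+1}e^{-1/(4C_1\epsilon)}\le e^{-D}$. The operator norm is at most twice the maximum over the net.

For (b), note that $\dim W\le t+3$ and $\dim V^\perp\ge0.9D$. By (F1) and (7), all points of a $1/4$-net of the unit sphere of $W$ satisfy $0.9\sqrt D\le\|G^{\mathrm T}v\|\le1.1\sqrt D$, except with probability $C\,9^{2t+4}e^{-cD}$. This is exponentially small in $D$ when $t/D$ is sufficiently small. On the whole sphere, the maximum is then at most $\frac43\cdot1.1\sqrt D$, and the minimum is at least $(0.9-1.1/3)\sqrt D>\sqrt D/2$.

For (c), fix $\tilde w$ and write $P_{V^\perp}\tilde w=\tau h$, where $\|h\|=1$ and $\tau\ge\Lambda\epsilon$. Then $\tilde e=y-AP_V\tilde w-\tau Gh$. First replace $Gh$ by $g^\circ$. With independent standard Gaussian vectors $g',g''\in\mathbb R^N$, the resulting vector can be represented as

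$$
\tilde e=x-\Lambda\epsilon P_{U^\perp}g'',\qquad x=y-AP_V\tilde w-\sqrt{\tau^2-\Lambda^2\epsilon^2}\,P_{U^\perp}g'.
$$

Condition on $x$. Since $\dim U\le D$ and $D/n$ is small, (F1) gives, except with probability $Ce^{-cn}$,

$$
\|M^{1/2}P_{U^\perp}g''\|\le3,\qquad\sum_{i\le n}(P_{U^\perp}g'')_i^2\le4n,\qquad\|P_Ug''\|^2\le\frac{\beta n}{64\Lambda^2}.\tag{10}
$$

For small $\epsilon$, the first two bounds imply

$$
\epsilon^{-1/4}\|M(\tilde e-x)\|\le3\sqrt{C_1}\Lambda\epsilon^{5/4}\le\zeta\epsilon,\qquad\max_{i\le n}|\tilde e_i-x_i|\le1.\tag{11}
$$

Consider the sets

$$
B(v,b)=\{i\le n:|x_i|\le R+2,\ |v_i+b(Mx)_i|\ge2\zeta\epsilon\},\qquad v\in U,\ b\in\mathbb R.
$$

They do not depend on $g''$. Each is determined by the membership of $(v,b)$ in $2n$ half-spaces of a space of dimension at most $t+2$. By Sauer's lemma, there are at most $(2n+1)^{t+2}$ such sets.

Fix one with at least $n/4$ elements. Pair its elements whose values $x_i$ lie in the same interval of the division above. This gives at least $n/16$ disjoint pairs with $|x_i-x_k|\le\Lambda\epsilon$. Independently for these pairs, the event

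$$
|x_i-x_k-\Lambda\epsilon(g_i''-g_k'')|\le\epsilon/4\tag{12}
$$

has probability at least $(2\Lambda)^{-1}(4\pi)^{-1/2}e^{-25/64}\ge1/(12\Lambda)$. By the Chernoff bound, at least $2\beta n$ pairs satisfy (12), except with probability $e^{-cn}$. Since $D\log n/n$ is small, this holds for all the sets simultaneously, with a smaller $c$.

By the last bound in (10), at most $\beta n$ coordinates of $\Lambda\epsilon P_Ug''$ exceed $\epsilon/8$ in absolute value. After the pairs containing such a coordinate are discarded, at least $\beta n$ pairs remain, and they satisfy $|\tilde e_i-\tilde e_k|\le\epsilon/2$. By (11), the indices in the hypothesis of the colliding property belong to $B(v,b)$, and every element of $B(v,b)$ has $|z_i|\ge\zeta\epsilon$. Hence $\tilde e$ is colliding.

Returning to the true law by (7), statement (c) fails with probability at most $C(3r/\epsilon^2)^D9^{t+1}e^{-cn}\le e^{-D}$.

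Take a union bound over $t\le cD$. With probability at least $1-Ce^{-cD}$, Lemma 3 holds, and (a)–(c) hold for every such $t$ with $H_t$ regular and $w_t\in\mathcal B$. The rest of the proof is deterministic on this event.

**Step 2: a new direction of $u$ forces a new direction of $w$.** Suppose that $H_t$ is regular and $w_t\in\mathcal B$. Put

$$
q=P_{V^\perp}w_{t+1},\qquad\bar u=M(y-AP_Vw_{t+1}).
$$

Then $u^{(t+1)}=\bar u-MGq$ and $P_{U^\perp}\bar u\in W$. Projecting (3) onto $V^\perp$ gives

$$
G^{\mathrm T}P_{U^\perp}\bar u=(G^{\mathrm T}MG+\mu I)q.
$$

By (a), (b) and $\mu\le1$,

$$
26\|q\|\ge\frac{\sqrt D}2\|P_{U^\perp}\bar u\|\ge\frac{\sqrt D}2\Bigl(\operatorname{dist}(u^{(t+1)},U)-5\sqrt{C_1\epsilon}\,\|q\|\Bigr).
$$

Since $C_1D\epsilon\le1$, it follows that

$$
\operatorname{dist}(w_{t+1},V_t)\ge\frac{\sqrt D}{60}\operatorname{dist}(u^{(t+1)},U_t).\tag{13}
$$

**Step 3: every update creates a new direction of $u$.** It is shown by induction on $t\ge1$ that

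$$
\operatorname{dist}(u^{(t)},U_{t-1})\ge\gamma\sqrt\epsilon\quad\text{whenever }w_0,\dots,w_t\in\mathcal B.\tag{14}
$$

Assume (14) for all smaller indices. Together with (13), this makes $H_0,\dots,H_{t-1}$ regular. Suppose that $\|u^{(t)}-z\|<\gamma\sqrt\epsilon$ for some $z\in U_{t-1}$.

Write $e=e^{(t-1)}$, and let $\hat u$ correspond to the update from $w_{t-1}$ to $w_t$. Since $N\epsilon$ is large, Lemma 1 gives $\|\hat u-z\|<2\gamma\sqrt\epsilon$. Therefore,

$$
\#\{i:|\hat u_i-z_i|>\zeta\epsilon/2\}<\beta n.\tag{15}
$$

By Lemma 3(iii), there is a set $\Theta$ of at least $n/4$ codes $i\le n$ with $|e_i|\le R$, $Np_i\ge2$ and $|z_i|\ge4\zeta\epsilon$. The vector $\hat u$ vanishes outside the codes. To contradict (15), it is thus enough to find $\beta n$ indices $k$ that are not codes and have $|z_k|>\zeta\epsilon/2$.

If $t=1$, then $z$ is a multiple of $e$. For each $i\in\Theta$, choose a sample $k\ne i$ assigned to code $i$. Its error is at least as close to $e_i$ as to the auxiliary code, so $|e_k|\ge|e_i|/2$ and $|z_k|\ge2\zeta\epsilon$. These samples are distinct and are not codes, which gives the contradiction.

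If $t\ge2$, write $z=v+bMe$ with $v\in U_{t-2}$ and $M=M_{t-1}$. The induction hypothesis and Lemma 1 give $|b|\gamma\sqrt\epsilon\le\|z\|\le C\sqrt\epsilon$, so $|b|\le\epsilon^{-1/4}$. Choose $\tilde w\in\mathcal N$ within $\epsilon^2$ of $w_{t-1}$. By (13) and the induction hypothesis,

$$
\operatorname{dist}(\tilde w,V_{t-2})\ge\gamma\sqrt{D\epsilon}/60-\epsilon^2\ge\Lambda\epsilon.
$$

Statement (c) for $H_{t-2}$ shows that $\tilde e=y-A\tilde w$ is colliding.

For $i\le n$, Lemma 3 gives $|\tilde e_i-e_i|\le3\sqrt n\epsilon^2\le\epsilon/4$. It also gives $\|\tilde e-e\|_1\le3N\epsilon^2$. The bounds on the entries of $M$ in Lemma 1 yield

$$
|b\,(M(\tilde e-e))_i|\le\epsilon^{-1/4}C_1\epsilon\,(3\sqrt n+3)\epsilon^2\le\zeta\epsilon/4.
$$

Thus $\Theta$ verifies the hypothesis of the colliding property for $v+bM\tilde e$. There are consequently at least $\beta n$ disjoint pairs with $|e_i-e_k|\le\epsilon$ and $|z_i|,|z_k|\ge3\zeta\epsilon/4$. Each pair contains an index that is not a code. This contradicts (15) and proves (14).

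Combining (13) and (14) gives (8). It also gives the first inequality in (9) when $w_t\in\mathcal B$, and that inequality is immediate otherwise because $r\ge1$. The second inequality in (9) follows from Lemma 3(i). ∎

Theorem 1 holds simultaneously over $t$, so it applies to any stopping rule that selects one of these iterates. By (8), the iterates in $\mathcal B$ are also separated from one another by a distance of at least $\sqrt{cD\epsilon}$. They do not settle down within the stated horizon, even if the algorithm starts at $w^*$.

## 4 Sharpness and small codebooks

This section first gives an upper bound, which keeps the iterates in $\mathcal B$ and nearly matches Theorem 1. It then considers networks whose width greatly exceeds the number of codes.

### 4.1 Upper bound for smooth noise densities

Assume in this subsection that $f>0$ and $|(\log f)''|\le B$ for a constant $B$. Examples include the Cauchy density and all finite mixtures of nondegenerate Gaussians, in each tail of which one component dominates exponentially. Such a density is Lipschitz. Indeed, integrating the quadratic lower bound on $\log f$ around any point gives $f\le\sqrt{B/(2\pi)}\exp(-(f'/f)^2/(2B))$, which bounds $|f'|$.

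Two more standard facts are needed.

- **(F4)** [18] If a density on $\mathbb R$ has the form $e^{-\Phi}$ with $0<m_1\le\Phi''\le m_2$, its variance lies in $[1/m_2,1/m_1]$. The centered variable is sub-Gaussian with variance proxy $1/m_1$.
- **(F5)** [19] If $x$ has independent, centered, uniformly sub-Gaussian entries, then $|x^{\mathrm T}Mx-\mathrm Ex^{\mathrm T}Mx|\le C(\|M\|_F\sqrt k+\|M\|k)$ with probability at least $1-2e^{-k}$.

**Theorem 2.** Assume the above condition on $f$, condition (4), and $\Delta^2=D\epsilon\log N\le c$. There are constants $r_0,\chi\in(0,1)$ such that, with probability at least $1-Ce^{-cD}$, the BLS-QMEE update satisfies

$$
\|w'-w^*\|\le(1-\chi/2)\|w-w^*\|+C\Delta\quad\text{for all }\|w-w^*\|\le r_0.\tag{16}
$$

*Proof.* The argument lists all codebooks that can occur near a point of a fine net, and then estimates the update for each of them. Take an $N^{-5}$-net of the ball of radius $r_0$, with at most $(3N^5)^D$ points. Fix a net point $\tilde w$, and put $\delta=\tilde w-w^*$, $\rho=\|\delta\|$ and $\tilde e=y-A\tilde w$.

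**Step 1: possible codebooks.** Call $i$ *ambiguous* if $\tilde e_i$ lies within $N^{-4}$ of some $\tilde e_j\pm\epsilon$ or $(\tilde e_j+\tilde e_k)/2$, where $0\le j,k<i$. Given the earlier samples, this has probability at most $6\|f\|_\infty N^{-2}$. The probability of $12D$ or more ambiguous indices is at most $(6\|f\|_\infty/N)^{12D}\le N^{-6D}$.

On the event of Lemma 3(i), any $w$ within $N^{-5}$ of $\tilde w$ has $\max_i|e_i-\tilde e_i|\le N^{-4}/4$. Given the same earlier decisions, the quantizer treats an unambiguous index identically for $e$ and $\tilde e$. Hence the assignment for $e$ belongs to a list obtained by running the quantizer on $\tilde e$ and overriding its ambiguous decisions in all possible ways.

This list is determined by $\tilde e$ and has at most $(N+1)^{12D}$ members. Retain those with $\max_jp_j\le C_0\epsilon$ in which every $\tilde e_i$ is within $2\epsilon$ of its code. The assignment for $e$ is retained. For each retained member, let $\tilde M$ be the matrix (1) with the kernel evaluated at $\tilde e$.

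**Step 2: conditional concentration.** Write $\delta=\rho h$ with $\|h\|=1$, and let $\ell=(\log f_{\tilde w})'$. Given $\tilde e_i=x$, the variable $Z=a_ih$ has density proportional to $e^{-z^2/2}f(x+\rho z)$. If $Br_0^2\le1/2$, then (F4) shows that $Z$ is uniformly sub-Gaussian about its mean and has variance $1+O(\rho^2)$. Integration by parts gives the mean $\rho\ell(x)$. Moreover,

$$
\ell'(x)=\mathrm E[(\log f)''(x+\rho Z)\mid x]+\operatorname{Var}[(\log f)'(x+\rho Z)\mid x]=O(1),
$$

and $\ell(0)=O(1)$. The components of $a_i$ orthogonal to $h$ remain independent standard Gaussians.

Put $m_i=\ell(\tilde e_i)$. Then $A=m\delta^{\mathrm T}+\tilde A$, where, given $\tilde e$, the rows of $\tilde A$ are independent, centered and uniformly sub-Gaussian, with covariance $I+O(\rho^2)$. Since $\ell$ is Lipschitz, (1) gives $m^{\mathrm T}\tilde Mm\le C$. Hence $\|\tilde Mm\|$, $\|\tilde M\tilde e\|$ and $\|\tilde M\|_F$ are all $O(\sqrt\epsilon)$.

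Apply (F5) and the sub-Gaussian bound for linear forms on a $1/4$-net of the unit sphere, with $k=CD\log N$. Except with probability $N^{-6D}$, all retained members satisfy

$$
A^{\mathrm T}\tilde MA=(\operatorname{tr}\tilde M)I+O(\rho^2+\Delta),\qquad A^{\mathrm T}\tilde M\tilde e=(m^{\mathrm T}\tilde M\tilde e)\delta+O(\Delta).\tag{17}
$$

**Step 3: the scalar coefficients.** The function $F(x,x')=\phi(x-x')(\ell(x)-\ell(x'))$ is bounded and Lipschitz. Replacing each code by the errors assigned to it costs $O(\epsilon)$, and so does the auxiliary code. Thus

$$
m^{\mathrm T}\tilde M\tilde e=\frac1{N^2}\sum_{i,k}F(\tilde e_i,\tilde e_k)+O(\epsilon),\qquad\operatorname{tr}\tilde M=\frac2{N^2}\sum_{i,k}K(\tilde e_i-\tilde e_k)+O(\epsilon).
$$

By the bounded differences inequality, both double averages are within $C\Delta$ of their means, except with probability $N^{-6D}$. Integration by parts gives $\mathrm EF(\tilde e_1,\tilde e_2)=-2\mathrm E\phi'(\tilde e_1-\tilde e_2)$. With $Y=\xi_1-\xi_2$, it follows that

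$$
m^{\mathrm T}\tilde M\tilde e=-2\mathrm E\phi'(Y)+O(\rho+\Delta),\qquad\operatorname{tr}\tilde M=2\mathrm EK(Y)+O(\rho+\Delta).\tag{18}
$$

Set $\chi=\mathrm E\phi'(Y)/\mathrm EK(Y)$. The function $\phi'=-\sigma^2K''$ has a Fourier transform that is positive away from zero, and $Y$ has a nonnegative characteristic function. Hence $\chi>0$. Since $\phi'(x)=(1-x^2/\sigma^2)K(x)$, also $\chi<1$.

A union bound makes (17) and (18) valid at every net point. For $w$ within $N^{-5}$ of $\tilde w$ and the corresponding member of the list, the Lipschitz continuity of $K$ and $\phi$ gives $\|M-\tilde M\|+\|Me-\tilde M\tilde e\|\le CN^{-4}$. Using $\|A\|\le3\sqrt N$ and (4),

$$
w'-w^*=w-w^*+(A^{\mathrm T}MA+\mu I)^{-1}(A^{\mathrm T}Me-\mu w)=(1-\chi)(w-w^*)+O(\rho^2+\Delta).
$$

A sufficiently small $r_0$ gives (16). ∎

The noise distributions in the function approximation experiments of [5], including their outliers, are finite Gaussian mixtures. For this class, the two theorems combine without any assumption on the trajectory.

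**Corollary 1.** Let the noise be a finite mixture of nondegenerate Gaussians. Assume (4) and $D\epsilon\log N\le c$, and start BLS-QMEE from the ridge solution. With probability at least $1-Ce^{-cD}$,

$$
\|w_0-w^*\|^2\le\frac{CD}N,\qquad cD\epsilon\le\|w_t-w^*\|^2\le CD\epsilon\log N\quad(1\le t\le cD).
$$

The upper bound holds for all $t$.

*Proof.* The ridge error is $w_0-w^*=(A^{\mathrm T}A+\lambda I)^{-1}(A^{\mathrm T}\xi-\lambda w^*)$. With the stated probability, $A^{\mathrm T}A\succeq NI/4$, $\|\xi\|\le C\sqrt N$ and $\|A^{\mathrm T}\xi\|\le2\sqrt D\|\xi\|$. Since $\lambda\|w^*\|\le C\epsilon$, the first bound follows. Iterating (16) gives $\|w_t-w^*\|\le C\Delta\le r_0$ for all $t$. Theorem 1 now applies with $r=1$. ∎

In this setting, the first update increases the excess risk by a factor of at least $cN\epsilon$. The ridge estimate in the proof also applies to a subsample. Hence the standard BLS, trained on only $C/\epsilon=O(L)$ of the samples, is with high probability more accurate than each of the first $cD$ iterates of BLS-QMEE trained on all $N$.

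### 4.2 Lower bound for small codebooks

When $D$ is much larger than $L$, the feature vectors of any $L$ samples are nearly orthogonal. Their contributions to (3) cannot cancel, and no information about the trajectory is needed. The noise density is again only assumed to be Lipschitz.

**Theorem 3.** Assume (4). With probability at least $1-Ce^{-cD}$, for every $w\in\mathcal B$ and every admissible codebook with $L\le cD/\log N$, the update (2) satisfies

$$
\|w'-w\|^2\ge\frac c{D\epsilon}.
$$

In particular, $w$ is not a fixed point, and at least one of $w,w'$ has excess risk at least $c/(4D\epsilon)$.

*Proof.* Use Lemmas 2 and 3(i)–(ii) with $2r$ in place of $r$. By (F1) and a union bound, with the stated probability every submatrix consisting of at most $cD/\log N$ rows of $A$ has its singular values in $[\sqrt D/2,2\sqrt D]$.

By (3) and Lemma 1, $\|A^{\mathrm T}\hat u\|\le\mu\|w'\|+\|A\|\|u-\hat u\|\le C$. Since $\hat u$ is supported on the codes,

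$$
\|\hat u\|_1\le\sqrt L\,\|\hat u\|\le C\sqrt{L/D}.\tag{19}
$$

Suppose that $\|w'-w\|^2\le\eta/(D\epsilon)$ for a small constant $\eta$. Since $1/\epsilon\le C_0L\le C_0D$, this implies $\|w'-w\|^2\le C_0\eta$.

Lemma 2, applied to the pair $(w,w)$, gives a point $x_0$ with $|x_0|\le R-1$, $f_w(x_0)\ge2\alpha$ and $|\Psi(x_0,x_0)|\ge2\alpha$. By Lipschitz continuity, there is a constant $\varrho\in(0,1/2)$ such that, for small $\eta$, the pair $(w,w')$ satisfies

$$
f_w(x)\ge\alpha,\quad|\Psi(x,x')|\ge\alpha\qquad\text{whenever }|x-x_0|\le\varrho,\ |x'-x|\le\varrho.
$$

For $\epsilon\le\varrho/2$, Lemma 3(i) shows that the codes within $\varrho$ of $x_0$ have total weight at least $\alpha\varrho/2-\alpha\epsilon/8$. Furthermore,

$$
\sum_{j\in S}(e_j'-e_j)^2\le4D\|w'-w\|^2\le4\eta/\epsilon.
$$

The codes with $|e_j'-e_j|>\varrho$ therefore have total weight at most $4C_0\eta/\varrho^2$. The auxiliary code has weight at most $C_0\epsilon$. For small $\eta$ and $\epsilon$, removing these leaves weight at least $\alpha\varrho/4$ on sample codes with $|\Psi_N(e_j,e_j')|\ge\alpha/2$. Thus $\|\hat u\|_1\ge\alpha^2\varrho/8$, which contradicts (19) because $L/D$ is small. The statement about the excess risk follows from the triangle inequality. ∎

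## 5 Conclusion

This paper has shown that the quantization in BLS-QMEE has a statistical cost governed by the threshold. For Gaussian features and Gaussian mixture noise, under the conditions of Corollary 1, the first $cD$ iterates have excess risk of order $D\epsilon$ up to a factor $\log N$, and at least of order $D/L$. The analysis of [5] therefore cannot be strengthened to a general guarantee of order $D/N$. When $L\le cD/\log N$, no admissible codebook has a fixed point near the true weights in the model considered, so a better choice of code samples does not remove the difficulty.

The results concern small thresholds and weak regularization. They do not cover the correntropy limit $\epsilon\to\infty$, the constant-code update of [4], or the non-Gaussian features produced by nonlinear enhancement nodes. It remains open whether Theorem 1 persists beyond $cD$ iterations and whether the factor $\log N$ in Corollary 1 can be removed.
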